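# Beyond Bean: Hypertree Width and the Backward Error of Straight-Line Tensor Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language Bean of Kellison, Zielinski, Bindel and Hsu certifies backward error bounds by forbidding the reuse of any number that must absorb rounding error. Its first examples, dot products and matrix–vector products, are tensor contractions. We ask which contractions Bean can express, and what backward error is attainable for the others. We work in Bean's worst-case rounding model, with a fixed network of independent tensors and rounding errors of size $\varepsilon$.

We prove that Bean computes a contraction exactly when its hypergraph is α-acyclic and its output indices lie in one tensor. For scalar contractions, the best contraction order has componentwise backward error $\Theta(\varepsilon^{1/k})$, where $k$ is the generalized hypertree width. For arbitrary branch-free programs over $+,-,\times$ we prove the lower bound $\Omega(\varepsilon^{1/h})$, where $h\ge(k-1)/3$, and $h\ge2$ for every cyclic network. So if a scalar contraction has a backward stable program in this class, it has a Bean program. Finally, we exhibit a network of width three on which a compensated program attains $\Theta(\varepsilon^{1/2})$ and beats every contraction order.

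## 1 Introduction

A numerical program is *backward stable* if its computed result is the exact result for an input perturbed by $O(\varepsilon)$. Bean [10] proves this property by typing. Each rounding error is charged to an input, and a linear type system prevents two subcomputations from making conflicting charges. Its authors ask whether a more permissive discipline can be sound, and Zielinski and Hsu [21] have since given one.

That question concerns programs. There is also a question about *problems*. When every program for a problem is rejected, is the type system at fault? If it is not, how bad is the backward error? We study these questions for tensor contractions, also called einsums or sum-product queries. They include Bean's matrix examples and the basic operations of graphical models and tensor networks.

**Challenges.** A type error says nothing about stability, and an unstable program says nothing about other programs for the same function. A lower bound must account for reuse, subtraction, and correction steps that cancel earlier errors. Upper bounds also need a new argument, because the required perturbation need not be proportional to the rounding error.

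**Solution.** A rounding error in a contraction depends on some set of indices. If $k$ tensors are needed to cover that set, then on certain inputs the error can be imitated only by a product of $k$ perturbations. The largest of these must have size at least of order $\varepsilon^{1/k}$. Minimizing $k$ is the problem that defines generalized hypertree width.

**Contribution 1: The contractions that Bean expresses (Theorem 3.1).** Bean programs, including those with division and case analysis, compute exactly the acyclic contractions whose output indices lie in one tensor.

**Contribution 2: The exact exponent (Theorem 3.2).** For a scalar contraction of width $k$, the best contraction order has backward error $\Theta(\varepsilon^{1/k})$. In the worst case it therefore needs $k$ digits of working precision for each digit of backward accuracy.

**Contribution 3: Arbitrary straight-line programs (Theorems 3.3 and 3.4).** For all branch-free, division-free programs we determine the optimal exponent within a constant factor, and exactly when $k\le2$. We also show that such programs can beat every contraction order.

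## 2 Background and Overview

### 2.1 Backward Error

We use Olver's model [15], as Bean does. Each operation multiplies its exact result by $\exp(\delta)$, for an arbitrary $\delta$ with $|\delta|\le\varepsilon$. There is no overflow or underflow. The distance $RP(x,y)$ is $|\ln(x/y)|$ for nonzero numbers of equal sign, $0$ if $x=y=0$, and $\infty$ otherwise. On tuples we take the maximum over entries.

Let $P(T,\delta)$ be the result of a program for a function $Z$, on input $T$ with rounding errors $\delta$. Its *backward error* is

$$\operatorname{be}_P(\varepsilon)=\sup_{T,\ \|\delta\|_\infty\le\varepsilon}\ \inf\{RP(T,\tilde T): Z(\tilde T)=P(T,\delta)\},$$

where $T$ ranges over real inputs and $\inf\emptyset=\infty$.

### 2.2 Linearity in Bean

A *linear* number in Bean can be used once. It can be an operand of `add`, `sub`, `mul` or `div`, or the second operand of `dmul`. Alternatively, it can be promoted to a *discrete* number. A discrete number can be copied, but its only arithmetic use is as the first operand of `dmul`. The type system assigns each linear input a *grade*, which bounds its backward error.

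### 2.3 A Motivating Example

Consider $\operatorname{tr}(ABC)$ in IEEE binary64 with round-to-nearest, and let $u=2^{-53}$. Take

$$A=\begin{pmatrix}1+2u&-1\\1&-1\end{pmatrix},\quad B=\begin{pmatrix}1-u&-1\\1&-1\end{pmatrix},\quad C=J=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

Form $AB$ first, rounding each operation separately. The product $(1+2u)(1-u)$ rounds to $1$, all other operations are exact, and the computed trace is $-u$.

Since $J^2=0$, the trace and its gradient vanish at $(J,J,J)$. Three matrices whose entries are within $\eta$ of those of $J$ therefore give a trace of magnitude at most $24\eta^2+8\eta^3$. Explaining the result $-u$ takes a perturbation above $2\cdot10^{-9}$. One rounding has cost half the digits, because it depends on three indices and no single matrix carries all three.

## 3 Networks, Programs, and Main Results

### 3.1 Networks

A *network* $H$ has a finite nonempty set $V$ of *indices* and a set $E$ of $m$ *tables*. Each table $a$ has a nonempty *scope* $V_a\subseteq V$, and every index lies in a scope. Fix $N\ge2$. An input $T$ consists of arrays $T_a:[N]^{V_a}\to\mathbb R$, whose entries are independent variables. For $i\in[N]^V$ put

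$$\mu(i)=\prod_{a\in E}T_a(i_{V_a}),\qquad Z_H(T)=\sum_i\mu(i).$$

For a set $O\subseteq V$ of output indices, $Z_{H,O}$ is the array with entries $\sum_{i:\,i_O=o}\mu(i)$. Asymptotic notation refers to $\varepsilon\to0$, with $H$, $N$ and the program fixed.

The *cover number* $\operatorname{cov}(U)$ of $U\subseteq V$ is the least positive number of tables whose scopes together contain $U$. A *tree decomposition* is a tree whose nodes carry *bags* $B_t\subseteq V$, such that every scope lies in a bag and the nodes containing any one index form a subtree. Its width is $\max_t\operatorname{cov}(B_t)$. The *generalized hypertree width* $\operatorname{ghw}(H)$ is the least width of a tree decomposition [8].

Two indices are *adjacent* if they share a scope. We write $H-X$ for this graph with $X$ deleted. The network is *acyclic* (α-acyclic) if the following equivalent conditions hold [3, 8]:

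- $\operatorname{ghw}(H)=1$.
- There is a *join tree*, that is, a tree decomposition whose nodes are the tables and whose bags are their scopes.
- The graph is chordal and each clique lies in a scope.

A *haven of order* $k\ge1$ chooses a component $\beta(X)$ of $H-X$ for every $X$ with $\operatorname{cov}(X)\le k$, so that $X\subseteq Y$ implies $\beta(Y)\subseteq\beta(X)$. Let $\operatorname{hn}(H)$ be the least $k\ge1$ for which there is no haven of order $k$.

### 3.2 Programs

A *straight-line program* is a sequence of rounded gates $+,-,\times$. The operands are inputs, exact real constants, or earlier results, all freely reusable. There is no division or branching. The program is *for* $Z_H$ if it computes $Z_H$ when $\delta=0$.

In exact arithmetic, each gate $g$ has a polynomial value $p_g$. It also has an *adjoint* $\bar p_g$, the derivative of the output with respect to that value. A program is *uncompensated* if no adjoint is the zero polynomial. It is *monotone* if it uses only $+$, $\times$ and positive constants, and every gate contributes to the output.

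Monotone programs are uncompensated. Every contraction order, with any slicing and any order of summation, is a monotone program.

We say that a Bean program *computes* a tuple of polynomials if its ideal semantics returns their values, possibly under sum-type tags, outside a proper algebraic set of inputs. Each input entry may be declared linear or discrete.

### 3.3 Main Results

**Theorem 3.1 (Typeability).** Some well-typed Bean program computes $Z_{H,O}$ if and only if $H$ is acyclic and $O$ is contained in a scope. In that case there is one in which every entry has grade at most $(m+|V|\lceil\log_2N\rceil)\varepsilon$.

**Theorem 3.2 (Exact Exponent).** Let $k=\operatorname{ghw}(H)$.

1. Let $b$ be the largest bag size in a decomposition of width $k$, and let $D=m+|V|(1+\lceil\log_2N\rceil)$. There is a monotone program $P$ for $Z_H$, with $O((m+|V|)N^b)$ gates, such that
$$\operatorname{be}_P(\varepsilon)\le2\,(4DN^b\varepsilon)^{1/k}$$
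whenever the right side is at most $1$.
2. Every uncompensated straight-line program $P$ for $Z_H$ has $\operatorname{be}_P(\varepsilon)=\Omega(\varepsilon^{1/k})$.

**Theorem 3.3 (General Lower Bound).** Every straight-line program $P$ for $Z_H$ has $\operatorname{be}_P(\varepsilon)=\Omega(\varepsilon^{1/h})$, where $h=\operatorname{hn}(H)$. Moreover, $h\ge(\operatorname{ghw}(H)-1)/3$, and $h\ge2$ if $H$ is not acyclic.

Thus a scalar contraction either has a Bean program, or has backward error $\Omega(\sqrt\varepsilon)$ under every straight-line program. The next theorem shows that $h$ cannot be replaced by $\operatorname{ghw}(H)$.

**Theorem 3.4 (Compensation).** There is a network $H$ with $\operatorname{ghw}(H)=3$ that has, for every $N\ge2$, a straight-line program for $Z_H$ with backward error $\Theta(\varepsilon^{1/2})$.

We give examples first and prove the theorems in Section 5.

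## 4 Example Contractions

### 4.1 Standard Networks

In each row below, the last column is optimal over all straight-line programs.

| Contraction | Width | In Bean | Backward error |
|---|---|---|---|
| $x^{\mathsf T}A_1\cdots A_ny$ | 1 | yes | $\Theta(\varepsilon)$ |
| $\sum W_{ijl}A_{ij}B_{jl}C_{li}$ | 1 | yes | $\Theta(\varepsilon)$ |
| $\operatorname{tr}(A_1\cdots A_n)$, $n\ge3$ | 2 | no | $\Theta(\varepsilon^{1/2})$ |
| Inner product of two tensor trains with at least two cores | 2 | no | $\Theta(\varepsilon^{1/2})$ |
| One matrix for each pair among $2k$ indices, $k\ge2$ | $k$ | no | $\Theta(\varepsilon^{1/k})$ |

The trace is cyclic and has bags $\{1,j,j+1\}$ of cover at most two. For tensor trains, take one bag for each pair of corresponding cores. The first two physical indices and the two bonds between them form a chordless cycle. In the last row $\operatorname{cov}(V)=k$, and $\beta(X)=V\setminus X$ is a haven of order $k-1$.

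The second and third rows show that adding a table can improve stability, since the new table can absorb errors.

### 4.2 Choosing a Program

Acyclicity is decidable in linear time [18], so it is easy to decide whether a contraction has a Bean program. Deciding $\operatorname{ghw}(H)\le2$ is NP-complete [7]. By Theorem 3.2, it is therefore NP-complete to decide whether some monotone program for $Z_H$ attains backward error $O(\sqrt\varepsilon)$.

### 4.3 A Compensated Contraction

We now construct the network of Theorem 3.4. Its indices are $x_1,\dots,x_5$, with subscripts modulo 5, and a set $Q$ of ten further indices named by the two-element subsets of $\{1,\dots,5\}$. Let $Q_j\subseteq Q$ consist of the subsets containing $j$, and put $(y_1,\dots,y_5)=(x_4,x_5,x_5,x_2,x_4)$. The tables are:

- $A_j$, with scope $Q_j\cup\{x_j,x_{j+1}\}$, for each $j$;
- $A'_j$, with scope $(Q\setminus Q_j)\cup\{y_j\}$, for each $j$;
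- one table with scope $\{q,x_j\}$ for each $q\in Q$ and each $j$.

The pair $A_j,A'_j$ covers $Q\cup X_j$, where $X_j=\{x_j,x_{j+1},y_j\}$. Listed by subscripts, the triples $X_j$ are

$$124,\quad235,\quad345,\quad245,\quad145.\tag{1}$$

For each assignment of $Q$, multiply tables entrywise into five matrices $M_j$ indexed by $(x_j,x_{j+1})$, using each table in one matrix. The contribution of this assignment is $\operatorname{tr}(M_1\cdots M_5)$. Compute $F=M_5M_1$ and $G=M_2M_3$ **once each**, and evaluate the contribution as

$$\operatorname{tr}\big(F(M_2(M_3M_4))\big)+\operatorname{tr}\big(G((M_4M_5)M_1)\big)-\operatorname{tr}\big((FG)M_4\big).\tag{2}$$

Finally, sum over the assignments of $Q$.

The three traces are equal in exact arithmetic. The products $F$ and $G$ involve the triples $512$ and $234$, which are missing from (1), but their errors cancel to first order. Every other operation involves only indices in some $Q\cup X_j$.

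## 5 Metatheory

### 5.1 Absorbing Rounding Errors

**Lemma 5.1 (Absorption).** Let $0<\eta\le1/2$. Let $w=\sum_\ell w_\ell$ be a finite sum of functions on $[N]^V$, where $w_\ell$ depends only on the indices in $U_\ell$. Suppose that

$$\sum_\ell N^{|U_\ell|}\,\eta^{-\operatorname{cov}(U_\ell)}\max|w_\ell|\le1.$$

Then for every $T$ there is $\tilde T$ with $RP(T,\tilde T)\le2\eta$ and $Z_H(\tilde T)=\sum_i(1+w(i))\mu(i)$.

*Proof.* For $U\subseteq V$ and $\alpha\in[N]^U$, put $M(U,\alpha)=\sum_{i:\,i_U=\alpha}\mu(i)$. Let

$$R=\max_{U,\alpha}\ \eta^{\operatorname{cov}(U)}|M(U,\alpha)|.$$

The hypothesis gives $|\sum_iw(i)\mu(i)|\le R$.

Choose $U,\alpha$ attaining $R$, and tables $a_1,\dots,a_r$ covering $U$, where $r=\operatorname{cov}(U)$. For $s\in\{\pm1\}^r$, multiply by $1+s_j\eta$ those entries of $T_{a_j}$ that agree with $\alpha$ on $U\cap V_{a_j}$.

The resulting value of $Z_H$ is a multi-affine polynomial in $s$. Its constant term is $Z_H(T)$, and its coefficient of $s_1\cdots s_r$ is $\eta^rM(U,\alpha)$. Its average over the $s$ with $s_1\cdots s_r=\pm1$ is therefore $Z_H(T)\pm\eta^rM(U,\alpha)$.

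So scaling entries by factors in $[1-\eta,1+\eta]$ can produce a value at least $Z_H(T)+R$, and also one at most $Z_H(T)-R$. The intermediate value theorem gives $\tilde T$, and $|\ln(1\pm\eta)|\le2\eta$. ∎

*Proof of Theorem 3.2(1).* Merge any bag into a neighbor that contains it, until at most $|V|$ nodes remain. Root the tree, and allot each table to a bag containing its scope.

We use variable elimination [4]. At node $t$, for each assignment of $B_t$, multiply the allotted entries and the messages from the children. Sum out the indices absent from the parent's bag, using balanced addition trees, and pass the result to the parent. At the root, sum out all remaining indices. This program is monotone and has the stated size.

Let $d_t$ be the largest number of roundings that a term undergoes at $t$. There are at most $m+|V|$ factors in total and each index is summed once, so $\sum_td_t\le D$. Put $\eta=(4DN^b\varepsilon)^{1/k}\le1/2$. The computed result is

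$$\sum_i\mu(i)\prod_t\big(1+\theta_t(i_{B_t})\big),\qquad|\theta_t|\le\exp(d_t\varepsilon)-1\le2d_t\varepsilon.$$

Expand the product. The term indexed by a nonempty set $J$ of nodes depends on at most $b|J|$ indices, with cover at most $k|J|$. Hence the sum in Lemma 5.1 is at most

$$\prod_t\big(1+2d_t\varepsilon N^b\eta^{-k}\big)-1\le\exp(1/2)-1<1.\qquad∎$$

**Remark 1 (Lenses).** This bound composes in Bean's semantics. Given $y$ at finite distance from a computed result $\hat Z\ne0$, multiply one table of the witness by $y/\hat Z$. The new witness has exact value $y$ and lies within $2\eta+RP(\hat Z,y)$ of $T$. If $\hat Z=0$, then $y=0$ and we keep the witness. So the program is a backward error lens of grade $2\eta$, and could be added to Bean as a primitive.

### 5.2 The Shape of a Program with Finite Backward Error

In Sections 5.2–5.4, $P$ is a straight-line program for $Z_H$. We assume $\operatorname{be}_P(\varepsilon_0)<\infty$ for some $\varepsilon_0>0$, since otherwise the lower bounds are trivial.

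We always have $\operatorname{be}_P(\varepsilon)\ge\varepsilon/m$. To see this, take all entries equal to $1$ and give only the output gate the error $\varepsilon$. This proves the lower bounds when the exponent is $1$.

**Lemma 5.2 (Support).** For each gate $g$ there is $w_g:[N]^V\to\mathbb R$ such that $p_g\bar p_g=\sum_iw_g(i)\mu(i)$.

*Proof.* Fix $\delta$ with $\|\delta\|_\infty\le\varepsilon_0$. Finite backward error gives a constant $C$ with $|P(T,\delta)|\le CZ_H(T)$ for all positive $T$.

Suppose the polynomial $P(\cdot,\delta)$ has an exponent vector outside the Newton polytope of $Z_H$. Choose a separating linear functional $\lambda$, generic enough to have a unique maximizer among the exponents of $P(\cdot,\delta)$. Setting $T=\exp(s\lambda)$ entrywise and letting $s\to\infty$ contradicts the inequality.

The Newton polytope of $Z_H$ has $0/1$ vertices, so it has no other integer points. Hence $P(\cdot,\delta)$ lies in the span of the $\mu(i)$. So does $\partial P/\partial\delta_g$ at $\delta=0$, which is $p_g\bar p_g$. ∎

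A nonzero polynomial has *type* $S\subseteq E$ if it is homogeneous of degree one in each table of $S$ and involves no other table. Factors of a nonzero homogeneous polynomial are homogeneous, for any integer grading. By Lemma 5.2, $p_g$ therefore has a type whenever $p_g\bar p_g\ne0$.

Call a multiplication $g$ with operand values $p,q$ *live* if $pq\bar p_g\ne0$. Then $p,q,\bar p_g$ have types $S_1,S_2,S_3$ that partition $E$. The *bag* of $g$ is the set of indices occurring in tables from at least two of these three parts.

**Lemma 5.3 (Fixed Indices).** If $g$ is a live multiplication with bag $B$, then all $i$ with $w_g(i)\ne0$ have the same restriction to $B$.

*Proof.* Let $v\in V_a\cap V_{a'}$, where $a$ and $a'$ lie in different parts, and let $j\in[N]$. Give degree $1$ to the entries of $T_a$ with $i_v=j$, degree $-1$ to the entries of $T_{a'}$ with $i_v=j$, and degree $0$ to all other entries.

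Every $\mu(i)$ has degree zero, so $p$, $q$ and $\bar p_g$ are homogeneous. The factor involving $T_a$ does not involve $T_{a'}$. Hence either all or none of its monomials use an entry of $T_a$ with $i_v=j$. This holds for every $j$, so $i_v$ is constant over the monomials of that factor, and thus over those of the product. ∎

**Lemma 5.4 (Hard Inputs).** If a live multiplication has a bag $B$ with $r=\operatorname{cov}(B)\ge2$, then $\operatorname{be}_P(\varepsilon)=\Omega(\varepsilon^{1/r})$.

*Proof.* Call the gate $g$, and choose $i^*$ with $w_g(i^*)\ne0$. For $v\notin B$, let $\phi_v:[N]\to\mathbb R$ be the indicator of $i^*_v$. For $v\in B$, let $\phi_v$ be $1$ at $i^*_v$, $-1$ at one other point, and $0$ elsewhere.

Allot each index to one table containing it, and let $T_a$ be the product of the $\phi_v$ allotted to $a$. Then $\mu(i)=\prod_v\phi_v(i_v)$ and $Z_H(T)=0$. By Lemma 5.3, $\sum_iw_g(i)\mu(i)=w_g(i^*)$. With $\delta_g=\varepsilon$ and all other errors zero, the computed result is

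$$\varepsilon\,w_g(i^*)+O(\varepsilon^2).\tag{3}$$

Now let $\Delta$ have entries of magnitude at most $\eta\le1$, and expand

$$Z_H(T+\Delta)=\sum_{S\subseteq E}\ \sum_i\ \prod_{a\in S}\Delta_a(i_{V_a})\prod_{a\notin S}T_a(i_{V_a}).$$

If $|S|<r$, some $v\in B$ lies in no scope of $S$. The summand then depends on $i_v$ only through $\phi_v$, whose sum is zero, so the term for $S$ vanishes. Therefore $|Z_H(T+\Delta)|\le2^mN^{|V|}\eta^r$.

Matching (3) requires $\eta=\Omega(\varepsilon^{1/r})$. The entries of $T$ are $0$ or $\pm1$, so the same bound holds for $RP(T,T+\Delta)$. ∎

### 5.3 Uncompensated Programs

*Proof of Theorem 3.2(2).* Assume $k\ge2$. All adjoints are nonzero, so every nonzero value has a type.

To each value of nonempty type $S$ we attach, by induction, a rooted binary tree with leaf set $S$.

- An input gives a single leaf.
- A sum or difference has an operand of type $S$, and we reuse its tree.
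- A product is live. If one operand has empty type, we reuse the tree of the other. Otherwise we join the two trees at a new root, labeled by the bag of the gate.

The output gives a tree with leaf set $E$. Label each leaf $a$ by $V_a$. An internal node contains $v$ exactly when at least two of the branches leaving it contain a leaf with $v$ in its scope. So the nodes containing $v$ form the smallest subtree connecting those leaves, and we have a tree decomposition.

Some bag has cover at least $k$. It is not a leaf, so it is the bag of a live multiplication. Lemma 5.4 completes the proof. ∎

**Remark 2 (Normwise Error).** Rounding does not change which monomials a monotone program produces, so for these programs Lemma 5.2 needs no hypothesis. The proof of Lemma 5.4 allows arbitrary additive perturbations. Hence the optimal exponent for monotone programs is also $1/k$ when perturbations are measured normwise in each table.

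### 5.4 Arbitrary Programs

When adjoints can vanish, the live gates need not form a decomposition. We instead use a haven to locate one live gate with a large bag.

*Proof of Theorem 3.3.* The two combinatorial claims are Lemma B.1. Assume $h\ge2$, put $k=h-1$, and let $\beta$ be a haven of order $k$.

For $S\subseteq E$, let $I(S)$ be the set of indices occurring only in tables of $S$. Let $\partial S$ be the set of indices occurring in both $S$ and $E\setminus S$. Every component of $H-\partial S$ lies in $I(S)$ or in $I(E\setminus S)$. Define

$$\chi(S)=\begin{cases}1&\text{if }\operatorname{cov}(\partial S)\le k\text{ and }\beta(\partial S)\subseteq I(S),\\0&\text{otherwise.}\end{cases}$$

Then $\chi(\emptyset)=0$ and $\chi(E)=1$. Also $\chi(\{a\})=0$, because $\beta(\partial\{a\})$ contains $\beta(V_a)$, which avoids $V_a$.

Suppose a live multiplication has types $S_1,S_2,S_3$ and a bag $B$ with $\operatorname{cov}(B)\le k$. The set $\beta(B)$ lies in exactly one $I(S_j)$. For each $S\in\{S_1,S_2,S_1\cup S_2\}$ we have $\partial S\subseteq B$, and so $\beta(B)\subseteq\beta(\partial S)$. Thus $\chi(S)=1$ exactly when $S$ includes that part $S_j$. It follows that

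$$\chi(S_1\cup S_2)=\chi(S_1)+\chi(S_2).\tag{4}$$

Let $L$ be the linear operator on polynomials that multiplies each monomial of type $S$ by $\chi(S)$, and sends monomials without a type to zero. It annihilates inputs and constants, and $L(Z_H)=Z_H$. For a multiplication $g$ with operands $p,q$, define the defect

$$d_g=L(pq)-pL(q)-qL(p).$$

The polynomials $L(p_g)$ satisfy the linearized recurrences of the program, with zero initial data and a source term $d_g$ at each multiplication. By the chain rule,

$$Z_H=L(Z_H)=\sum_{g\text{ a multiplication}}\bar p_g\,d_g.$$

A gate that is not live contributes zero. For a live gate,

$$d_g=\big(\chi(S_1\cup S_2)-\chi(S_1)-\chi(S_2)\big)\,pq.$$

By (4), this vanishes if the bag has cover at most $k$. Since $Z_H\ne0$, some live multiplication has a bag of cover at least $h$. Apply Lemma 5.4. ∎

### 5.5 Compensation

*Proof of Theorem 3.4.* Use the network of Section 4.3.

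*The width is three.* The tables $A_3,A'_3,A_1$ cover $V$, so $\operatorname{ghw}(H)\le\operatorname{cov}(V)\le3$.

Each table covers $4$, $6$ or $1$ of the ten indices in $Q$. For $j\ne l$, the tables $A_j,A'_l$ overlap on $Q$, and the tables $A'_j,A'_l$ both miss $\{j,l\}$. So the only pairs covering $Q$ are the pairs $A_j,A'_j$.

Any two elements of $Q$ lie in a common set $Q\setminus Q_j$. Hence $Q$ is a clique, and its elements are adjacent to every $x_j$. Given a tree decomposition, join two indices whenever they share a bag. This graph is chordal and each of its cliques lies in a bag.

The graph contains the cycle $x_1\cdots x_5$, and therefore a triangulation of that pentagon. Every triangulation is a fan, and contains one of the triangles $123$, $234$, $512$. None of these is in (1). A bag containing such a triangle together with $Q$ has cover at least three.

*The error.* The program (2) returns $\sum_i(1+w(i))\mu(i)$, where

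$$1+w=\exp(f+\gamma_1)+\exp(g+\gamma_2)-\exp(f+g+\gamma_3).$$

Here $f$ and $g$ collect the rounding errors made in forming $F$ and $G$ from the $M_j$. Each $\gamma_l$ collects the remaining errors in the $l$-th term, including those in the $M_j$ and in the final sums. All five functions are $O(\varepsilon)$, and each $\gamma_l$ is a sum of $O(\varepsilon)$ functions that each depend only on some $Q\cup X_j$. Thus

$$w=\gamma_1+\gamma_2-\gamma_3+O(\varepsilon^2).$$

Apply Lemma 5.1 with $\eta=C\sqrt\varepsilon$. The first-order terms have cover at most two and contribute $O(C^{-2})$. The remainder has cover at most three and contributes $O(\varepsilon^2\eta^{-3})=O(\sqrt\varepsilon)$. For large $C$ and small $\varepsilon$ the lemma applies, and gives backward error $O(\sqrt\varepsilon)$. Theorem 3.3 gives the matching lower bound. ∎

### 5.6 Typeability

*Proof of Theorem 3.1.* Suppose that $H$ is acyclic and $O\subseteq V_a$. Root a join tree at $a$ and process it from the leaves, as in Yannakakis's algorithm [19].

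At each table, multiply every entry by the matching entries of the children's messages, using `dmul`. Sum out the indices absent from the parent, or absent from $O$ at the root, using balanced trees of `add`. Promote each resulting message to a discrete number.

Every input and every partial result is used once, so this program is well typed. An input passes through at most $m$ multiplications and $|V|\lceil\log_2N\rceil$ additions before promotion or output. Each adds $\varepsilon$ to its grade.

Conversely, suppose a Bean program computes $Z_{H,O}$. By Lemma A.1, so does a straight-line program $P$ with backward error $O(\varepsilon)$. If $O=\emptyset$, Theorem 3.3 shows that $H$ is acyclic.

Now let $O\ne\emptyset$, and suppose that no scope contains $O$. Set an entry to $1$ if all its indices outside $O$ have value $1$, and to $0$ otherwise. For every input at finite distance from this one, each output $y_o$ is a product of one positive entry from each table. Every table misses an index of $O$, so

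$$\prod_{o\in\{1,2\}^O}y_o^{\,(-1)^{\sum_vo_v}}=1.$$

These outputs are distinct polynomials of degree $m\ge2$, so they come from distinct gates. Rounding only the last of these gates violates the identity. This contradicts finite backward error, so $O$ lies in a scope.

Add a new table with scope $O$, giving a network $H'$. Taking the dot product of the outputs with the new table extends the trace of Appendix A to an affine program for $Z_{H'}$. By Lemma A.1 and Theorem 3.3, $H'$ is acyclic. The new scope lies in an old one, so it changes neither tree decompositions nor cover numbers. Hence $H$ is acyclic. ∎

## 6 Related Work

**Automated backward error analysis.** Bean [10] and its successor Shel [21] prove $O(\varepsilon)$ bounds for given programs, and Shel allows much more reuse. Theorem 3.3 limits every sound analysis: none can prove such a bound for a branch-free, division-free program that computes a cyclic scalar contraction. The instability of the outer product is classical [9], and our argument about output indices generalizes it.

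**Tensor networks and joins.** Markov and Shi [13] relate the cost of contraction to treewidth. Zhang and Solomonik [20] bound the sensitivity of a network to perturbations of its tensors, which is the converse direction to ours. Draghici, He and Olteanu [6] study linear algebra on matrices defined by joins. They show that backward stability with respect to the database can fail, and introduce a projected notion in its place. We know of no earlier work that identifies a backward error exponent with a width parameter.

**Lower bounds for programs.** Miller [14] showed that stability restricts the intermediate results of programs for bilinear forms, and Lemmas 5.2 and 5.3 follow that idea. Demmel, Dumitriu and Holtz [5] prove impossibility results for forward accuracy in a similar division-free model. Expressing rounding errors through adjoints goes back to Linnainmaa [12]. Komarath, Pandey and Rahul [11] extract tree decompositions from monotone circuits to bound their size, and Section 5.3 adapts that extraction.

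**Width parameters and compensation.** Havens are due to Seymour and Thomas [17]. Lemma B.1 is essentially in Adler, Gottlob and Grohe [2]. Using auxiliary indices to control which bags have small covers is in the spirit of Adler's constructions [1]. The cancellation in (2) has the same form as in doubly robust estimation [16].

## 7 Conclusion and Future Directions

For scalar contractions, Bean expresses every problem that has a backward stable straight-line program. For the remaining problems, generalized hypertree width gives the exact exponent of the best contraction order, and gives the exponent of the best straight-line program within a constant factor. Two questions remain open here.

**The exponent with compensation.** The optimal exponent over all straight-line programs lies between $1/\operatorname{ghw}(H)$ and $1/\operatorname{hn}(H)$. Theorem 3.4 shows that it can exceed the former. We do not know whether it always equals the latter.

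**Division and branching.** Apart from Bean programs, our lower bounds do not cover division or comparisons. It would be useful to know when pivoting can restore $O(\varepsilon)$ backward error at the cost of an ordinary contraction.

## A Traces of Bean Programs

Execute a Bean program symbolically over the field of rational functions in its inputs. This determines the outcome of every division and every case analysis. Record the successful arithmetic operations, and discard those that do not contribute to an output. The resulting *trace* agrees with the program outside a proper algebraic set.

Call an operand *linear* unless it is the first operand of a `dmul`. The trace has no constants. By the typing rules, a number used as a linear operand has no other use, either as an operand or as an output. We call a sequence of gates $+,-,\times,\div$ with these properties *affine*.

**Lemma A.1.** Suppose an affine program has $s$ gates, all contributing to an output, and computes a tuple of polynomials. Then it contains no division, and its backward error is at most $s\varepsilon$.

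*Proof.* The linear operand relation forms a forest, in which a non-root value is used only by its parent. Attach a nonempty set $\Lambda$ of inputs to each value:

- For an input $x$, take $\{x\}$.
- For a sum or difference, take the union of the sets of both operands.
- For a product, take the set of the second operand.
- For a quotient, take the set of the numerator.

Scaling the inputs in $\Lambda(g)$ by $t\ne0$ multiplies $g$ by $t$, by induction. Outside the subtree below $g$, it affects other values only through $g$. This remains true when gates carry fixed rounding factors. We can therefore transfer the rounding factors to the inputs one at a time, which gives the bound $s\varepsilon$.

Next, choose signs for the inputs so that no addition or subtraction cancels. Process the gates in order. If a gate would combine its operands with opposite effective signs, flip the inputs in the set $\Lambda$ of its second operand. At each earlier addition or subtraction this flips both operands or neither. On the resulting open orthant, the absolute values of all results are computed by the same program with every subtraction replaced by an addition.

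Suppose there is a division, and let $g=p/q$ be the last one. Fix a point of the orthant and scale $\Lambda(q)$ by $t\to0^+$. Then $|g|\to\infty$. The absolute value of some output is a nonconstant polynomial in $|g|$ with fixed nonnegative coefficients, so it also tends to infinity. But the inputs stay bounded and that output is a polynomial in them, a contradiction. ∎

## B Havens and Width

**Lemma B.1.** If $H$ is not acyclic, then $\operatorname{hn}(H)\ge2$. In general, $\operatorname{ghw}(H)\le3\operatorname{hn}(H)+1$.

*Proof.* If $H$ is not acyclic, there is a set $K$ that is either a clique contained in no scope, or a chordless cycle of length at least four. If $X$ lies in a scope, then $K\setminus X$ is nonempty and connected. Choosing the component that contains it gives a haven of order one.

Now put $k=\operatorname{hn}(H)$. For every list $F$ of $2k+1$ tables, repetitions allowed, there is a set $X$ with $\operatorname{cov}(X)\le k$ such that each component of $H-X$ meets at most $k$ scopes in the list. Otherwise every such $X$ would have a component meeting at least $k+1$ of them. That component is unique, because a scope meets at most one component. These choices would form a haven of order $k$.

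We prove the following by induction on $|R|$. If $R$ is a nonempty connected set whose set $W$ of outside neighbors has $\operatorname{cov}(W)\le2k$, then the graph on $R\cup W$ has a tree decomposition with bags of cover at most $3k+1$ and with $W$ in the root bag.

Choose $v\in R$ and a list $F$ of $2k+1$ tables covering $W\cup\{v\}$. Take $X$ as above, and let the root bag be

$$B=W\cup\{v\}\cup(X\cap R).$$

Its cover is at most $3k+1$. Each component $R'$ of $R\setminus B$ lies in a component $C$ of $H-X$. The outside neighbors of $R'$ lie in $B$, and each lies in $X$ or in $C\cap(W\cup\{v\})$. Both sets have cover at most $k$. So the induction hypothesis applies to $R'$, and we attach its decomposition below $B$.

Apply this to each component of $H$ and join the resulting trees. Every scope is a clique and so lies in a bag, giving a tree decomposition of $H$ of width at most $3k+1$. ∎
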